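\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{inftheorem}{Informal Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\MM}{\mathcal{M}}

\title{A Short Proof of the Price Window Criterion for Stablecoins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Molinet and Filos-Ratsikas showed that a stablecoin with constant mint and redeem prices faces a threshold, set by the long-run oscillation of its backing asset. If the price window is narrower than the threshold, every approximately optimal speculator can deplete the reserves. If it is wider, total speculative profit is bounded, and the mechanism withstands speculators who trade on a small enough scale relative to its reserves. We give a short proof of this theorem from two inequalities for the optimal profit. One comes from reinvesting in a single round trip, and the other from valuing every stablecoin at one fixed price. The argument needs no estimates on tails of the price sequence and no separate case for unbounded prices. The condition on scale is already present in the original proof, and we show that it cannot be dropped.
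\end{abstract}

\section{Introduction}

A backed stablecoin defends its peg by standing ready to trade. It sells tokens for slightly more than a dollar's worth of some backing coin and buys them back for slightly less, which confines the market price to the window between the two quotes. When the backing coin is volatile, these quotes are also an invitation to speculate. An agent who mints while the backing coin is expensive and redeems while it is cheap takes more coins out of the reserves than it put in.

How wide must the window be for the reserves to survive? The main theorem of Molinet and Filos-Ratsikas \cite[Theorem~3.1]{MF} answers this question through the sign of a single number. Write $a_t$ and $b_t$ for the mint and redeem prices at time $t$, measured in backing coins. The number is $L=\liminf a_t-\limsup b_t$.

\subsection{Our Contributions}

We give a simpler proof of both directions of their theorem.

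\begin{inftheorem}[\cite{MF}]
If $L<0$, any speculator who earns a fixed fraction of the optimal profit can deplete the reserves, however large they are. If $L>0$, the optimal profit is bounded, and the mechanism is stable against any speculator who trades on a small enough scale relative to the reserves.
\end{inftheorem}

Let $s_t$ be the optimal profit obtainable from one backing coin by time $t$. Our proof rests on the observation that, for all $u<t$ and all $c>0$,
\begin{equation}\label{eq:main}
(1+s_{u-1})\,\frac{b_t}{a_u}\;\le\;1+s_t\;\le\;\prod_{i\le t}\max\Big\{1,\frac{c}{a_i},\frac{b_i}{c}\Big\}.
\end{equation}
If $s_t$ is bounded, its limit cancels from the left inequality and leaves $L\ge0$. If $L>0$, a suitable $c$ makes all but finitely many of the factors on the right equal to $1$.

For comparison, the original proof first sets aside the case $\limsup 1/p_t=\infty$, where $p_t$ is the dollar price of the backing coin. It then runs two approximation arguments with suprema and infima of tails, each with its own tolerance. These control the gain on one round trip, and a further informal step connects that gain to the total profit. Since \eqref{eq:main} concerns the total profit directly, it replaces all of these steps. We keep the original reduction from approximately optimal speculators to the optimal profit.

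The theorem is stated in Section~\ref{sec:results}, and its entire proof is Appendix~\ref{app:proof}. Section~\ref{sec:case} is a supplement on which the proof does not depend. It constructs a speculator who is optimal at all times simultaneously, whose existence is taken for granted in \cite{MF}.

\subsection{Related Work}

The closest work is \cite{MF}, to which the model, the theorem and the division of the proof into two claims are due. It contains the only earlier proof that we know of, as well as a survey of the stablecoin literature.

Our tools come from the study of trading with transaction costs, since a price window is a bid--ask spread. Valuing a portfolio at a price inside the spread is the idea behind the consistent price systems of Jouini and Kallal \cite{JK}; see also \cite{GRS}. The right inequality in \eqref{eq:main} is an elementary version with a constant price, which pays a factor whenever that price leaves the spread. The left inequality is an instance of the principle of optimality, which Boyarshinov and Magdon-Ismail \cite{BM} use to compute optimal trades in hindsight. That bounded gains limit oscillation is also the idea behind Doob's upcrossing argument \cite{Doob}.

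Finer results are available over a finite horizon. {\L}ochowski \cite{Lgain} bounds trading gains under transaction costs by the truncated variation of the price. This variation is computed by a path that moves only when a band forces it to \cite{Llazy,GL}, and we borrow that path in Section~\ref{sec:case}. We use ideas from these works, but none of their theorems.

\section{The Model}\label{sec:model}

We work in the model of \cite{MF}. Time runs over $T=\{1,2,\dots\}$, and the backing coin has an exogenous dollar price $p_t>0$. A mechanism $\MM$ issues stablecoins, whose dollar market price is $d_t$.

\begin{definition}[$\varepsilon$-Stability]
The mechanism is \textbf{$\varepsilon$-stable} over $(1/p_t)_{t\in T}$ if $|d_t-1|\le\varepsilon$ for every $t\in T$.
\end{definition}

\subsection{Price Window and Reserves}

The mechanism starts with a finite reserve of $R_0>0$ backing coins. It mints at the dollar price $\alpha=1+\varepsilon_\alpha$ and, while its reserves allow, redeems at the dollar price $\beta=1-\varepsilon_\beta\ge0$. Here $\varepsilon_\alpha,\varepsilon_\beta\ge0$, and we put $\varepsilon:=\max\{\varepsilon_\alpha,\varepsilon_\beta\}$. In backing coins, the two prices are
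\[
a_t:=\frac{1+\varepsilon_\alpha}{p_t},\qquad b_t:=\frac{1-\varepsilon_\beta}{p_t}.
\]

A speculator holds $m_t\ge0$ stablecoins and $n_t\ge0$ backing coins after timestep $t$, starting from $m_0=0$ and $n_0>0$. At each timestep it mints some amount, redeems some amount, or waits, so the reserves are $R_t=R_0+n_0-n_t$. We compute all holdings at the posted prices $a_t,b_t$. They are the actual holdings until the reserves run out.

The speculator's \emph{profit up to time $t$} is the largest gain with which it could have cashed out so far:
\begin{equation}\label{eq:profit}
r_t:=\max_{1\le u\le t}\,(n_{u-1}+b_u m_{u-1})-n_0 .
\end{equation}
If $r_t\ge R_0$, the speculator \emph{can deplete} the reserves by time $t$, by redeeming its stablecoins. If $r_t<R_0$, the reserves have stayed positive and have covered every possible redemption.\footnote{How unredeemed stablecoins count towards profit is left open in \cite{MF}. The proof in Appendix~\ref{app:proof} applies equally to $r_t=\max_{0\le u\le t}n_u-n_0$, for which $r_t\ge R_0$ means that the reserves have actually been emptied. The note in Appendix~\ref{app:case} explains why we prefer \eqref{eq:profit}.}

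\subsection{Our Scope}

As in \cite{MF}, there is one speculator and no secondary stabilization mechanism. The market enters through a single assumption: $d_t$ stays in $[\beta,\alpha]$ while the mechanism can honor its quotes, and the peg is lost when it cannot. The stability criterion of the model, also used in \cite[Appendix~A]{MF}, is therefore
\begin{equation}\label{eq:stable}
\MM\text{ is $\varepsilon$-stable}\quad\Longleftrightarrow\quad r_t<R_0\text{ for all }t\in T.
\end{equation}

\section{General Results}\label{sec:results}

\subsection{Proof Intuition}

Suppose that the optimal profit is bounded. Late in time, an optimal speculator has already earned almost all that it ever will, so no further round trip can multiply its wealth by noticeably more than $1$. Late redeem prices therefore cannot noticeably exceed late mint prices.

In the other direction, suppose that some number $c$ eventually lies between the redeem price and the mint price. Value each stablecoin at $c$ backing coins. From then on the speculator pays at least $c$ to mint and receives at most $c$ to redeem, so the value of its portfolio stops growing.

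\subsection{Stability Against a ``Sensitive'' Speculator}

Let $s_t$ be the supremum of $n_t-1$ over all strategies with $n_0=1$, for the given prices. Then $s_0=0$, and $s_t$ is nondecreasing because waiting is allowed. Write $s:=\lim_t s_t\in[0,\infty]$.

\begin{definition}[Sensitivity \cite{MF}]
For $k\ge1$, a speculator is \textbf{$\frac1k$-approximately optimal} over a price sequence if $r_t\ge n_0s_t/k$ for all $t\in T$. It is \textbf{sensitive} if one value of $k$ works for all price sequences.
\end{definition}

To \emph{scale} a speculator by $\lambda\in(0,1]$ is to multiply all of its trades by $\lambda$, keeping its endowment $n_0$. We can now state the theorem of Molinet and Filos-Ratsikas with its quantifiers written out. The proof is in Appendix~\ref{app:proof}.

\begin{theorem}\label{thm:main}
Let $\MM$ be a mechanism as in Section~\ref{sec:model}, and let
\[
L:=\liminf a_t-\limsup b_t=(1+\varepsilon_\alpha)\liminf\tfrac1{p_t}-(1-\varepsilon_\beta)\limsup\tfrac1{p_t}.
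\]
\begin{enumerate}
\item[(a)] If $L>0$, then $s<\infty$, and $\MM$ is $\varepsilon$-stable in the presence of any speculator with $n_0s<R_0$. For arbitrary $n_0$ and $R_0$, it is $\varepsilon$-stable in the presence of any sensitive speculator scaled by a sufficiently small $\lambda$, and the scaled speculator is still sensitive.
\item[(b)] If $\MM$ is $\varepsilon$-stable in the presence of even one sensitive speculator, then $s<\infty$ and $L\ge0$.\footnote{Infinite limits are allowed, with $0\cdot\infty=0$. The conclusion $L\ge0$ includes the assertion that $L$ is not of the form $\infty-\infty$.}
\end{enumerate}
\end{theorem}

\subsection{Interpretation}

The statement in \cite{MF} asserts stability ``in the presence of any sensitive speculator'' when $L>0$. Its proof establishes that $s<\infty$, and deduces by scaling that not every sensitive speculator can deplete the reserves. Part~(a) gives this conclusion. The words cannot be read as promising stability against all sensitive speculators regardless of scale, because that statement is false: $L$ does not see any finite part of the price sequence.

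\begin{example}
Let $\varepsilon_\alpha=\varepsilon_\beta=\frac13$, let $1/p_2=H>2$, and let $1/p_t=1$ for $t\ne2$. Then $L=\frac23>0$. The sensitive speculator of Section~\ref{sec:case} spends all its coins on minting at time $1$ and redeems everything at time $2$, for a profit of $n_0(H/2-1)$. For large $H$, this empties the reserves.
\end{example}

The proof gives two further facts at no cost. First, if $p_t$ takes finitely many values and $L=0$, then $c=\liminf a_t>0$ lies in $[b_t,a_t]$ for all large $t$, and \eqref{eq:main} again gives $s<\infty$. For such prices $s<\infty$ is thus equivalent to $L\ge0$, as observed in \cite{MF}. Second, the proof never uses that the fees are constant. It applies to time-varying fees, with $L=\liminf a_t-\limsup b_t$ and with $\varepsilon$ the supremum of the fees.

\section{Case Study: An Explicit Sensitive Speculator}\label{sec:case}

Sensitivity requires one strategy to do well at every horizon, while $s_t$ may use a different strategy for each $t$. It is therefore worth checking that sensitive speculators exist.

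Put $c_0=a_1$, and let $c_t$ be the point of $[b_t,a_t]$ nearest to $c_{t-1}$. This is the lazy path, or play operator, of \cite{Llazy,GL}. Call $t$ a \emph{rise} if $c_t>c_{t-1}$ and a \emph{fall} if $c_t<c_{t-1}$. The \emph{look-ahead speculator} knows all prices in advance. It ends timestep $t$ holding only stablecoins if the next move of the path after $t$ is a rise, and only backing coins otherwise.

\begin{proposition}\label{prop:case}
With profit measured by \eqref{eq:profit}, the following hold over every price sequence.
\begin{enumerate}
\item[(i)] The look-ahead speculator has $r_t=n_0s_t$ for all $t$. In particular, it is sensitive.
\item[(ii)] If $L<0$, the trades of any sensitive speculator actually empty the reserves in finite time.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:case}. By (i) and Theorem~\ref{thm:main}(a), if $L>0$ then for all $n_0$ and $R_0$ there is a sensitive speculator against which $\MM$ is $\varepsilon$-stable. By (ii), if $L<0$ then a sensitive speculator cannot spare the mechanism by holding its stablecoins forever.

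\section{Future Work}

\paragraph{Secondary stabilization mechanisms.} Molinet and Filos-Ratsikas ask how equity or governance tokens would affect their result. The upper bound in \eqref{eq:main} suggests one approach, which is to seek fixed values for all the tokens under which late trades never benefit the trader. We do not know which designs admit such values.

\begin{thebibliography}{9}

\bibitem{BM}
V.~Boyarshinov and M.~Magdon-Ismail.
Efficient computation of optimal trading strategies.
arXiv:1009.4683, 2010.

\bibitem{Doob}
J.~L. Doob.
\emph{Stochastic Processes}. Wiley, 1953.

\bibitem{GL}
R.~Ghomrasni and R.~M. {\L}ochowski.
The play operator, the truncated variation and the generalisation of the Jordan decomposition.
arXiv:1311.6405, 2013.

\bibitem{GRS}
P.~Guasoni, M.~R\'asonyi and W.~Schachermayer.
Consistent price systems and face-lifting pricing under transaction costs.
arXiv:0803.4416, 2008.

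\bibitem{JK}
E.~Jouini and H.~Kallal.
Martingales and arbitrage in securities markets with transaction costs.
\emph{Journal of Economic Theory}, 66(1):178--197, 1995.

\bibitem{Llazy}
R.~M. {\L}ochowski.
On pathwise uniform approximation of processes with c\`adl\`ag trajectories by processes with minimal total variation.
arXiv:1106.3199, 2011.

\bibitem{Lgain}
R.~M. {\L}ochowski.
On an upper gain bound for strategies with constant and proportional number of assets traded.
\emph{Quantitative Methods in Economics}, 14(2):29--38, 2013.

\bibitem{MF}
K.~Molinet and A.~Filos-Ratsikas.
A theoretical approach to stablecoin design via price windows.
arXiv:2602.15981, 2026.

\end{thebibliography}

\clearpage
\appendix
\section*{APPENDIX}

\section{Proof of the stability conditions}\label{app:proof}

Theorem~\ref{thm:main} is the combination of two claims.
\begin{enumerate}
\item[(1)] If $s=\infty$, then $\MM$ fails to be $\varepsilon$-stable against every sensitive speculator. If $s<\infty$, then $\MM$ is $\varepsilon$-stable against every speculator scaled by a $\lambda\in(0,1]$ with $\lambda n_0s<R_0$. Scaling preserves sensitivity.
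\item[(2)] We have $s<\infty$ if $L>0$, and only if $L\ge0$.
\end{enumerate}

\begin{proof}[Proof of (1)]
A sensitive speculator has $r_t\ge n_0s_t/k$. Every speculator has $r_t\le n_0s$, because cashing out is itself a strategy. Scaling by $\lambda$ gives the nonnegative holdings $(\lambda m_t,\,(1-\lambda)n_0+\lambda n_t)$ and the profit $\lambda r_t$, so it only replaces $k$ by $k/\lambda$. Now apply \eqref{eq:stable}.
\end{proof}

\begin{proof}[Proof of (2)]
Suppose that $L>0$, and fix $c$ with $\limsup b_t<c<\liminf a_t$. Value the portfolio at $n_t+cm_t$. A mint at time $t$ multiplies the value of the traded part of the portfolio by $c/a_t$, a redemption multiplies it by $b_t/c$, and the rest keeps its value. Hence every strategy with $n_0=1$ satisfies
\[
n_t\;\le\;n_t+cm_t\;\le\;\prod_{i=1}^{\infty}\max\Big\{1,\frac{c}{a_i},\frac{b_i}{c}\Big\}.
\]
All but finitely many factors equal $1$, so $s<\infty$.

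Conversely, suppose that $s<\infty$, and let $u<t$. A speculator may follow any strategy through time $u-1$, spend all its backing coins on minting at time $u$, and redeem at time $t$. Thus $(1+s_{u-1})\,b_t/a_u\le1+s$. Letting $t\to\infty$ gives
\[
\limsup_t b_t\;\le\;\frac{1+s}{1+s_{u-1}}\,a_u\;<\;\infty\qquad\text{for every }u.
\]
The fraction tends to $1$ as $u\to\infty$, so $\limsup b_t\le\liminf a_u$. That is, $L\ge0$.
\end{proof}

\section{Analyzing the explicit speculator}\label{app:case}

\begin{proof}[Proof of Proposition~\ref{prop:case}]
The path $(c_t)$ is positive. It satisfies $c_t=b_t$ at a rise, and $c_t=a_t$ at a fall and at $t=1$. Put
\[
G_t:=\prod_{1\le i\le t}\max\{1,c_i/c_{i-1}\},\qquad V_t:=n_t+c_tm_t .
\]
Since $b_t\le c_t\le a_t$, a trade at time $t$ cannot add value at the price $c_t$. So every strategy satisfies
\begin{equation}\label{eq:value}
V_t\;\le\;n_{t-1}+c_tm_{t-1}\;\le\;V_{t-1}\,G_t/G_{t-1}.
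\end{equation}
Hence $X_t:=V_t/G_t$ is nonincreasing with $X_0=n_0$, and in particular $1+s_t\le G_t$.

(i) The look-ahead speculator mints only at $t=1$ or at a fall, and redeems only at a rise, so it always trades at the price $c_t$. It enters each rise holding only stablecoins and each fall holding none. Both inequalities in \eqref{eq:value} are therefore equalities, and $V_t=n_0G_t$. At a rise this gives $n_{t-1}+b_tm_{t-1}=n_0G_t$. As $G_t$ changes only at rises, $r_t\ge n_0(G_t-1)\ge n_0s_t$ for all $t$. Cashing out and then waiting is a strategy, so also $r_t\le n_0s_t$. Thus $r_t=n_0s_t$ and $G_t=1+s_t$.

(ii) Let $L<0$, so that $G_t\to\infty$ by Claim~(2). Suppose that a sensitive speculator, with constant $k$, keeps $n_t<n_0+R_0$ forever. Since $r_t\to\infty$, the maximum in \eqref{eq:profit} is attained at $u=t$ for infinitely many $t$. For these $t$, \eqref{eq:value} gives
\[
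X_{t-1}G_t\;\ge\;n_{t-1}+b_tm_{t-1}\;=\;n_0+r_t\;\ge\;n_0G_t/k .
\]
By monotonicity, $X_t\ge n_0/k$ for all $t$. So $V_t\to\infty$, and since $n_t$ is bounded, eventually $c_tm_t\ge V_t/2$.

At a fall, write $c_t=(1-\delta_t)c_{t-1}$ with $0<\delta_t<1$. At every sufficiently late fall, the first inequality in \eqref{eq:value} gives $V_t\le(1-\delta_t/2)V_{t-1}$, and hence $X_{t-1}-X_t\ge\delta_tn_0/(2k)$. It follows that $\sum\delta_t<\infty$, so the product $P:=\prod(1-\delta_t)$ over all falls is positive. Then $a_t\ge c_t\ge a_1PG_t\to\infty$, which contradicts $L<0$.
\end{proof}

\paragraph{A note on profit.} If $\varepsilon_\beta<1$ and profit were measured by $\max_{0\le u\le t}n_u-n_0$, no single $k$ could work for all price sequences. Take $n_0=1$ and prices with $a_1=1$, $b_2=1+\delta$ and $b_3=2$. Since $s_2=\delta>0$, an approximately optimal speculator must show a profit at time $2$. To do so, it must redeem more than a fraction $1/(1+\delta)$ of what it minted at time $1$. Then $m_2<\delta$ and $n_2\le1+\delta$, so its profit up to time $3$ is at most $3\delta$, whereas $s_3\ge1$. This forces $k\ge1/(3\delta)$ for every $\delta>0$.

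\end{document}
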